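\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oex}{o_{\mathrm{e}}(1)}
\newcommand{\Oex}{O_{\mathrm{e}}(1)}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Moderate deviations in a general Heston process]
{Moderate deviations for parameter estimation in a Heston process without ergodicity or Feller condition}
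\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator of the four drift parameters of a Heston process is known to satisfy a moderate deviation principle when the dimensional parameter is $a>2$ and the drift coefficient is $b<0$. We prove such a principle, with an explicit rate function, for all $a>0$ and $b\leq 0$. The parameters may also vary with the observation time, on either side of the thresholds $a=2$ and $b=0$. This gives the rate functions in the transition windows and shows exactly when the quadratic one holds. For $b>0$, the two consistent components have polynomially small moderate deviation probabilities, for which we obtain an exact equivalent.
\end{abstract}
\maketitle

\section{Introduction}
The Heston process \cite{Hes} is a standard stochastic volatility model for the log-price $Y_t$ of an asset and its variance $X_t$. It solves
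\begin{equation}\label{hm}
\left\lbrace
\begin{aligned}
\dd X_t&=(a+bX_t)\,\dd t+2\sqrt{X_t}\,\dd B_t,\\
\dd Y_t&=(c+dX_t)\,\dd t+2\sqrt{X_t}\,\big(\rho\,\dd B_t+\sqrt{1-\rho^2}\,\dd W_t\big).
\end{aligned}
\right.
\end{equation}
Here $B$ and $W$ are independent Brownian motions, $a>0$, and $b,c,d$ are real. The correlation $\rho\in\,]-1,1[$ and the starting point $(x_0,y_0)$, with $x_0>0$, are fixed. The variance is a Cox-Ingersoll-Ross (CIR) process \cite{CIR}, and two thresholds govern its behaviour. It is ergodic if $b<0$, critical if $b=0$, and explosive (it grows exponentially) if $b>0$. Its hitting time $T_0$ of zero is almost surely infinite if and only if the Feller condition $a\geq2$ holds.

We estimate $\theta=(a,b,c,d)$ from the observation of $Z=(X,Y)$ on $[0,T]$. With $\mu=(a,c)$, $\nu=(b,d)$ and $\bB=(B,\rho B+\sqrt{1-\rho^2}\,W)$, the model reads $\dd Z_t=(\mu+\nu X_t)\,\dd t+2\sqrt{X_t}\,\dd\bB_t$. Let
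$$A_t=\int_0^t\frac{\dd s}{X_s},\qquad C_t=\int_0^tX_s\,\dd s,\qquad U_t=\int_0^t\frac{\dd\bB_s}{\sqrt{X_s}},\qquad V_t=\int_0^t\sqrt{X_s}\,\dd\bB_s,$$
where $U_t$ is defined for $t<T_0$. On $\{T<T_0\}$, we have $T^2<A_TC_T<\infty$ almost surely, and the maximum likelihood estimator (MLE) $(\wh\mu_T,\wh\nu_T)$ is the solution of
\begin{equation}\label{MLE}
A_T\,\wh\mu_T+T\,\wh\nu_T=\int_0^T\frac{\dd Z_t}{X_t},\qquad T\,\wh\mu_T+C_T\,\wh\nu_T=Z_T-Z_0,
\end{equation}
see \cite{BP}. Equivalently,
\begin{equation}\label{normal}
(\wh\mu_T-\mu)+\frac{T}{A_T}(\wh\nu_T-\nu)=\frac{2U_T}{A_T},\qquad
\frac{T}{C_T}(\wh\mu_T-\mu)+(\wh\nu_T-\nu)=\frac{2V_T}{C_T}.
\end{equation}

Once $X$ has reached zero the model is singular, a situation considered by Overbeck \cite{Ov} for the CIR process. It\^o's formula gives
\begin{equation}\label{Ito}
\log (X_t/x_0)=bt+(a-2)A_t+2\int_0^tX_s^{-1/2}\,\dd B_s,\qquad t<T_0.
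\end{equation}
If $T_0<\infty$, the left-hand side diverges as $t\uparrow T_0$, which forces $A_{T_0}=\infty$. Then $U_t/A_t\to0$ by the law of large numbers for local martingales, and \eqref{normal} shows that $\wh\mu_t\to\mu$. On $\{T_0\leq T\}$, we therefore set $\wh\mu_T=\lim_{t\uparrow T_0}\wh\mu_t$ and we define $\wh\nu_T$ by the second equation in \eqref{MLE}, which is the likelihood equation for $\nu$ when $\mu$ is known. With the convention $1/A_T=0$ and $U_T/A_T=0$ on this event, \eqref{normal} holds in all cases.

For $a\geq 2$, consistency and limit laws of the MLE are studied in \cite{Ov,BK} for the CIR process and in \cite{BP} for the Heston process. The closest earlier result is due to du Roy de Chaumaray \cite{dR}, who proved a moderate deviation principle for the four parameters when $a>2$ and $b<0$. Under the same assumptions, she obtained large deviations for the estimator of $(a,b)$ in \cite{dR1}. When only one parameter of the CIR process is unknown, moderate deviations are due to Gao and Jiang \cite{GJ}, and large deviations to Zani \cite{Z} and, for $b>0$, to du Roy de Chaumaray \cite{dR2}. For linear models, moderate deviations have been studied near the unit root in \cite{MWY,Pr} and in non-stationary cases in \cite{JZ,JWY}. We know of no moderate deviation result for the simultaneous estimator outside the region $a>2$, $b<0$, or for parameters that depend on $T$, even for the CIR process.

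Our terminology is that of \cite{DZ}. A family $(Q_T)$ satisfies a large deviation principle (LDP) with speed $\lambda_T\to\infty$ and good rate function $I$ if $I\geq 0$ has compact level sets and, for each Borel set $\Gamma$,
$$-\inf_{\Gamma^\circ}I\leq\liminf_{T\to\infty}\frac1{\lambda_T}\log\dP(Q_T\in\Gamma)\leq\limsup_{T\to\infty}\frac1{\lambda_T}\log\dP(Q_T\in\Gamma)\leq-\inf_{\overline\Gamma}I.$$
A moderate deviation principle (MDP) is an LDP for estimation errors that tend to zero but are much larger than the typical ones.

Our aim is to remove both assumptions of \cite{dR}. The proof given there replaces the normalized Fisher information by its deterministic limit. This is impossible when $a=2$ or $b=0$, because the information then deviates at the same speed as the estimator. We prove instead a joint LDP for the estimator and the inverse information, and we contract it, in the spirit of Bercu and Richou \cite{BR} and of \cite{dR1}. The classical change of measure method gives the upper bound along arbitrary families of parameters. Applying that bound to a second family then gives the lower bound.

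The results are stated in Section 2. Section 3 proves the MDPs and Section 4 treats the explosive case. Three appendices contain the technical estimates.

\section{Main results}
Throughout the paper, $\dR^2$ carries the scalar product $\langle\xi,\zeta\rangle=\xi^\intercal R^{-1}\zeta$ and the associated norm $\|\cdot\|$, where $R=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. We write $\xi=(\alpha,\gamma)$ for a deviation of $\wh\mu_T$ and $\zeta=(\beta,\delta)$ for a deviation of $\wh\nu_T$. Thus $\|\xi\|^2=(\alpha^2-2\rho\alpha\gamma+\gamma^2)/(1-\rho^2)$. For $p,q\in\dR$, let
\begin{align}
F_p(\xi)&=\begin{cases}
0&\text{if }\xi=0,\\[1mm]
\dfrac{\|\xi\|^2}{8(\alpha+p)}&\text{if }\xi\neq0\text{ and }\alpha+p>0,\\[3mm]
+\infty&\text{otherwise,}
\end{cases}\label{Fp}\\[2mm]
H_q(\zeta)&=\begin{cases}
0&\text{if }\zeta=0,\\[1mm]
\dfrac a2\big(\|\zeta\|+\beta-q\big)&\text{if }\zeta\neq0\text{ and }\|\zeta\|\geq2(q-\beta),\\[3mm]
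\dfrac{a\|\zeta\|^2}{8(q-\beta)}&\text{otherwise.}
\end{cases}\label{Hq}
\end{align}
We also set $F_{+\infty}=H_{+\infty}=\|\cdot\|^2/8$, and we let $F_{-\infty}=H_{-\infty}$ be zero at the origin and infinite elsewhere.

\begin{thm}\label{fixed}
Let $a>0$, $b\leq0$ and $\lambda_T\to\infty$. Assume that $\lambda_T=o(T)$ if $b<0$, and that $\lambda_T=o(\log T)$ if $b=0$. Then $\big(\varphi_T(\wh\mu_T-\mu),\psi_T(\wh\nu_T-\nu)\big)$ satisfies an LDP with speed $\lambda_T$ and good rate function $I(\xi,\zeta)$, as given in the following table.
$$\renewcommand{\arraystretch}{2.3}
\begin{array}{l|c|c|l}
&\varphi_T&\psi_T&I(\xi,\zeta)\\ \hline
a>2,\ b<0&\sqrt{T/\lambda_T}&\sqrt{T/\lambda_T}&\dfrac{|b|\,\|\xi\|^2}{8(a-2)}+\dfrac{a\|\zeta\|^2}{8|b|}+\dfrac{\langle\xi,\zeta\rangle}4\\
a=2,\ b<0&T/\lambda_T&\sqrt{T/\lambda_T}&|b|\,F_0(\xi)+\dfrac{\|\zeta\|^2}{4|b|}\\
a<2,\ b<0&\text{arbitrary}&\sqrt{T/\lambda_T}&F_{-\infty}(\xi)+\dfrac{a\|\zeta\|^2}{8|b|}\\
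a>2,\ b=0&\sqrt{(\log T)/\lambda_T}&T/\lambda_T&\dfrac{\|\xi\|^2}{8(a-2)}+H_0(\zeta)\\
a=2,\ b=0&(\log T)/\lambda_T&T/\lambda_T&F_0(\xi)+H_0(\zeta)\\
a<2,\ b=0&\text{arbitrary}&T/\lambda_T&F_{-\infty}(\xi)+H_0(\zeta)
\end{array}$$
\end{thm}

\begin{rem}
The first line is the main theorem of \cite{dR}. (In the arXiv version of that theorem, the term $\rho J$ should read $\rho J/4$, as its proof shows.) For $a\geq2$, our assumption on $\lambda_T$ says exactly that $\varphi_T$ and $\psi_T$ tend to infinity, so the whole moderate range is covered.
\end{rem}

The six lines are instances of one statement, in which the process observed on $[0,T]$ has a parameter $\theta_T=(a_T,b_T,c_T,d_T)$ depending on $T$. Let
$$L_T=\log\int_0^Te^{-b_Tt}\,\dd t,\qquad p_T=\frac{(a_T-2)L_T}{\lambda_T},\qquad q_T=-\frac{b_TT}{\lambda_T}.$$
Suppose that
\begin{equation}\label{hyp}
a_T\to a\in\,]0,\infty[,\qquad b_T=O(1),\qquad\lambda_T\to\infty,\qquad L_T/\lambda_T\to+\infty,
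\end{equation}
and that $p_T\to p$ and $q_T\to q$ in $[-\infty,+\infty]$. We measure $A_T$ and $C_T$ on the scales
$$u_T=\begin{cases}L_T/(a_T-2)&\text{if }p=+\infty,\\ L_T^2/\lambda_T&\text{if }p<+\infty,\end{cases}
\qquad
v_T=\begin{cases}a_TT/|b_T|&\text{if }q=+\infty,\\ T^2/\lambda_T&\text{if }q<+\infty.\end{cases}$$
We call $(\theta_T,\lambda_T)$ \emph{admissible} if, in addition, $k_T=T/\sqrt{u_Tv_T}$ has a limit $k$. The only real restriction is \eqref{hyp}, since $p$, $q$ and $k$ always exist along subsequences.

\begin{thm}\label{main}
Let $(\theta_T,\lambda_T)$ be admissible. Then
$$(\xi_T,\zeta_T)=\left(\sqrt{\frac{u_T}{\lambda_T}}\,(\wh\mu_T-\mu_T),\ \sqrt{\frac{v_T}{\lambda_T}}\,(\wh\nu_T-\nu_T)\right)$$
satisfies an LDP with speed $\lambda_T$ and good rate function
$$I(\xi,\zeta)=F_p(\xi)+H_q(\zeta)+\frac k4\langle\xi,\zeta\rangle.$$
Moreover $k<1$, and $k=0$ unless $p=q=+\infty$.
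\end{thm}

\begin{rem}
The rate function is a quadratic form if and only if $(a_T-2)L_T/\lambda_T$ and $-b_TT/\lambda_T$ both tend to $+\infty$. For example, if $b<0$ is fixed and $a_T=2+T^{-1/2}$, the quadratic regime ends when $\lambda_T$ is of order $\sqrt T$. If $p$ or $q$ is finite and negative, the rate function is not convex.
\end{rem}

\begin{rem}
Minimizing over $\gamma$ and $\delta$ gives the MDPs for the parameters $(a,b)$ of the CIR process. This amounts to replacing $\|\xi\|$, $\|\zeta\|$ and $\langle\xi,\zeta\rangle$ by $|\alpha|$, $|\beta|$ and $\alpha\beta$. The function $H_q$ then takes the shape known from large deviations for a single drift parameter \cite{Z,BCS,dR2}.
\end{rem}

A fixed $b>0$ does not satisfy \eqref{hyp}, since $L_T$ is then bounded. This reflects the inconsistency of $\wh\mu_T$ in that case \cite{Ov,BP}. For $\wh\nu_T$, we obtain exact rather than logarithmic asymptotics.

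\begin{thm}\label{explo}
Assume that $a_T\to a\in\,]0,\infty[$, that $b_T>0$ is bounded and that $b_TT\to\infty$. Let $r_T\to\infty$ with $\log r_T=o(b_TT)$, and set $\Theta_T=(2b_T)^{-1}e^{b_TT/2}(\wh\nu_T-\nu_T)$. If $\Gamma\subset\dR^2$ is a Borel set at positive distance from the origin whose boundary is Lebesgue-null, then
\begin{equation}\label{tail}
\lim_{T\to\infty}e^{b_Tx_0/2}\,r_T^{a_T}\,\dP(\Theta_T\in r_T\Gamma)=\frac{a}{2\pi\sqrt{1-\rho^2}}\int_\Gamma\frac{\dd\zeta}{\|\zeta\|^{a+2}}.
\end{equation}
In particular, $\dP(\|\Theta_T\|>r_T)\sim e^{-b_Tx_0/2}\,r_T^{-a_T}$.
\end{thm}

Theorems \ref{fixed} and \ref{main} are proved in Section 3, and Theorem \ref{explo} in Section 4.

\section{MDP for the Heston process}
In this section $(\theta_T,\lambda_T)$ is admissible, and $\dP$ is the law of $(Z_t)_{t\leq T}$ under $\theta_T$. We drop the index $T$ from $\lambda$, $L$, $u$ and $v$. Let $\bn=(1,\rho)$. This is a unit vector, and $\langle\bn,\zeta\rangle$ is the first coordinate of $\zeta$. We shall prove an LDP for
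$$Q_T=(\xi_T,\sigma_T,\zeta_T,\tau_T),\qquad\text{where}\quad\sigma_T=\frac u{A_T},\quad\tau_T=\frac v{C_T},$$
in the space $(\dR^2\times[0,\infty[)^2$, whose open balls are denoted by $\cB(z,\eta)$. Note that $\{\sigma_T>0\}=\{T<T_0\}$. The first coordinates of $\xi_T$ and $\zeta_T$ are $\alpha_T$ and $\beta_T$.

Given $g=(g_1,g_2)$ and $h=(h_1,h_2)$ in $\dR^2$, we define a shifted parameter $\theta'_T$ by
\begin{equation}\label{shift}
\mu'_T=\mu_T+\sqrt{\lambda/u}\;g,\qquad\nu'_T=\nu_T+\sqrt{\lambda/v}\;h.
\end{equation}
A prime marks every object attached to $(\theta'_T,\lambda_T)$. In particular,
\begin{equation}\label{QQ}
Q_T=\Big(g+\sqrt{u/u'}\,\xi'_T,\ (u/u')\,\sigma'_T,\ h+\sqrt{v/v'}\,\zeta'_T,\ (v/v')\,\tau'_T\Big).
\end{equation}

\begin{lem}\label{scales}
We have $k<1$, and $k=0$ unless $p=q=+\infty$. The family $(\theta'_T,\lambda_T)$ is admissible, with $a'=a$, $p'=p+g_1$, $q'=q-h_1$ and $k'=k$. Furthermore, $u'/u\to1$ and $v'/v\to1$.
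\end{lem}

\begin{proof}
As $b_T$ is bounded, $L=O(T)$. Restricting the integral that defines $L$ to $[T-1,T]$ gives $-b_TT\leq L+O(1)$. The ratio $L/u$ tends to $a-2$ if $p=+\infty$, and to zero otherwise. The ratio $T^2/(vL)$ is at most $1/a+o(1)$ if $q=+\infty$, and tends to zero otherwise. Their product is $k_T^2$, whence the first claim.

Since both ratios are bounded and $\lambda=o(L)$, we have $\lambda/u\to0$ and $T\sqrt{\lambda/v}=o(L)$. Therefore $a'_T\to a$, $b'_T-b_T\to0$, and $|L'-L|\leq T|b'_T-b_T|=o(L)$. The remaining claims follow from
\begin{align*}
p'_T&=(p_T+g_1)L'/L\ \text{ if }p<+\infty,& a'_T-2&=(a_T-2)\big(1+g_1/\sqrt{p_T}\big)\ \text{ if }p=+\infty,\\
q'_T&=q_T-h_1\ \text{ if }q<+\infty,& b'_T&=b_T\big(1-h_1/\sqrt{a_Tq_T}\big)\ \text{ if }q=+\infty.\qedhere
\end{align*}
\end{proof}

We call a family of events $\cA_T$ \emph{negligible} if $\lambda^{-1}\log\dP(\cA_T)\to-\infty$. For random variables or vectors $\Delta_T$, we write $\Delta_T=\oex$ if $\{|\Delta_T|>\eta\}$ is negligible for every $\eta>0$. We write $\Delta_T=\Oex$ if $\Delta_T$ is exponentially tight, that is,
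$$\lim_{K\to\infty}\limsup_{T\to\infty}\lambda^{-1}\log\dP(|\Delta_T|>K)=-\infty.$$
These symbols obey the usual rules for sums and products. The next lemma is proved in Appendix C.

\begin{lem}\label{apriori}
We have $Q_T=\Oex$, and the following properties hold.
\begin{enumerate}
\item[(i)] If $p=+\infty$, then $\sigma_T=1+\oex$. If $p=-\infty$, then $\{\sigma_T>0\}$ is negligible. If $p$ is finite, then $(\sigma_T-\alpha_T-p)\mathbf 1_{\{\sigma_T>0\}}=\oex$.
\item[(ii)] If $q=+\infty$, then $\tau_T=1+\oex$. If $q=-\infty$, then $\tau_T=\oex$. If $q$ is finite, then
\begin{equation}\label{terminal}
\tau_T\,X_T/T=a\tau_T+\beta_T-q+\oex.
\end{equation}
\item[(iii)] For every $y>0$,
$$\lim_{\eta\to0}\limsup_{T\to\infty}\lambda^{-1}\log\dP(\|\xi_T\|\geq y,\ \sigma_T\leq\eta)=-\infty,$$
and the same is true of $(\zeta_T,\tau_T)$.
\end{enumerate}
\end{lem}

These constraints determine the domain of the rate function. Let $\cD_{+\infty}=\cE_{+\infty}=\dR^2\times\{1\}$ and $\cD_{-\infty}=\cE_{-\infty}=\{(0,0)\}$. For finite $p$ and $q$, let
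\begin{align*}
\cD_p&=\{(\xi,\sigma):\sigma=\alpha+p>0\},&&\text{with $(0,0)$ added if }p\leq0,\\
\cE_q&=\{(\zeta,\tau):\tau>0,\ a\tau+\beta-q\geq0\},&&\text{with $(0,0)$ added if }q\leq0.
\end{align*}
For $z=(\xi,\sigma,\zeta,\tau)\in\cD_p\times\cE_q$, we set $s(z)=a+(\beta-q)/\tau$ if $q$ is finite and $\tau>0$. This is the value of $X_T/T$ prescribed by \eqref{terminal}. In all other cases, we set $s(z)=0$. Thus $s(z)\geq 0$. With the convention $0/0=0$, define
\begin{equation}\label{J}
J(z)=\frac{\|\xi\|^2}{8\sigma}+\frac{\|\zeta\|^2}{8\tau}+\frac k4\langle\xi,\zeta\rangle+\frac{a\,s(z)\,\tau}2
\end{equation}
on $\cD_p\times\cE_q$, and $J=+\infty$ elsewhere.

\begin{lem}\label{good}
The function $J$ is a good rate function. Its only zero is $(0,\sigma_*,0,\tau_*)$, where $\sigma_*=1$ if $p=+\infty$ and $\sigma_*=\max(p,0)$ otherwise, while $\tau_*=1$ if $q=+\infty$ and $\tau_*=\max(q,0)/a$ otherwise.
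\end{lem}

\begin{proof}
If $p=q=+\infty$, this follows from $k<1$. Otherwise $k=0$, and $J$ is the sum of a nonnegative function of $(\xi,\sigma)$ and a nonnegative function of $(\zeta,\tau)$. Their zeros are read from the definition, and their level sets need attention only when the corresponding index is finite.

On the level set of height $K$ of the second function, we have $\|\zeta\|^2\leq8K\tau$ and $a\tau\leq2K/a+|q|+\|\zeta\|$, so this set is bounded. The function is continuous on $\cE_q\cap\{\tau>0\}$, which is closed in $\{\tau>0\}$. If points of the level set with $\tau>0$ converge to $(\zeta,0)$, then $\zeta=0$ and $q\leq0$, so the limit belongs to the level set. Hence this set is compact. The first function is treated in the same way, using $\sigma\leq|p|+\|\xi\|$.
\end{proof}

Both bounds of the LDP rely on the same change of parameters. Given $z=(\xi,\sigma,\zeta,\tau)$ in $\cD_p\times\cE_q$, we write $s=s(z)$ and we choose in \eqref{shift}
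\begin{equation}\label{choice}
g=\xi,\qquad h=\begin{cases}\zeta&\text{if }s=0,\\ \zeta+2a\tau\,\bn&\text{if }s>0.\end{cases}
\end{equation}
If $s>0$, then $q$ is finite, $k=0$, and
\begin{equation}\label{qprime}
q'=q-\beta-2a\tau=-(a+s)\tau<0.
\end{equation}
In this case, the shifted process is slightly explosive.

\begin{lem}\label{tilt}
Let $\Phi=J(z)$ if $s=0$, and $\Phi=J(z)-a|q'|/2$ if $s>0$. Fix $\varepsilon>0$. For $\eta$ small enough and $T$ large enough, every event $\cA\subset\{Q_T\in\cB(z,\eta)\}$ satisfies
$$e^{-\lambda(\Phi+\varepsilon)}\,\dP'(\cA)\leq\dP(\cA)\leq e^{-\lambda(\Phi-\varepsilon)}\,\dP'(\cA).$$
\end{lem}

\begin{proof}
If $\sigma>0$, then $\cA\subset\{T<T_0\}$ for small $\eta$. If $\sigma=0$, then $g=0$. In both cases, Appendix A gives $\dP'(\cA)=\dE[e^{\lambda\Phi_T}\mathbf 1_\cA]$ with
\begin{equation}\label{Phi}
\Phi_T=\frac{2\langle g,\xi_T\rangle-\|g\|^2}{8\sigma_T}+\frac{2\langle h,\zeta_T\rangle-\|h\|^2}{8\tau_T}+\frac{k_T}4\big(\langle g,\zeta_T\rangle+\langle h,\xi_T\rangle-\langle g,h\rangle\big).
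\end{equation}
The first fraction is absent when $g=0$, and the second when $h=0$. Since $\sigma=0$ implies $g=0$, and $\tau=0$ implies $h=0$, the right-hand side is a function of $(Q_T,k_T)$ which is continuous at $(z,k)$. Its value at that point is $J(z)$ if $s=0$. If $s>0$, its value is
$$\frac{\|\xi\|^2}{8\sigma}+\frac{\|\zeta\|^2-4a^2\tau^2}{8\tau}=J(z)-\frac{a(a+s)\tau}2,$$
which equals $\Phi$ by \eqref{qprime}.
\end{proof}

\begin{lem}\label{upper}
For every admissible family and every closed set $\Gamma$,
$$\limsup_{T\to\infty}\lambda^{-1}\log\dP(Q_T\in\Gamma)\leq-\inf_\Gamma J.$$
\end{lem}

\begin{proof}
By exponential tightness, we may assume that $\Gamma$ is compact. Using a finite covering, it is then enough to prove that, for every $z$,
\begin{equation}\label{local}
\lim_{\eta\to0}\limsup_{T\to\infty}\lambda^{-1}\log\dP\big(Q_T\in\cB(z,\eta)\big)\leq-J(z).
\end{equation}

Suppose that $(\xi,\sigma)\notin\cD_p$. The left-hand side is $-\infty$ by Lemma \ref{apriori}(i) if $\sigma>0$ or $p=+\infty$, and by Lemma \ref{apriori}(iii) if $\sigma=0$ and $\xi\neq0$. The remaining case is $(\xi,\sigma)=(0,0)$ with $0<p<\infty$. Then $a_T>2$ for large $T$, so that $\sigma_T>0$ almost surely and (i) applies again.

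Suppose that $(\zeta,\tau)\notin\cE_q$. We use (iii) if $\tau=0$ and $\zeta\neq0$. Otherwise we use (ii). For finite $q$, we then have $a\tau+\beta-q<0$, whereas the left-hand side of \eqref{terminal} is nonnegative. In each case, the left-hand side of \eqref{local} is $-\infty$.

Finally, let $z\in\cD_p\times\cE_q$. If $s=0$, then \eqref{local} follows from Lemma \ref{tilt} and $\dP'(\cA)\leq1$. If $s>0$, then $\tau>0$. By \eqref{terminal}, for small $\eta$, the event $\{Q_T\in\cB(z,\eta)\}$ differs from its intersection with $\{X_T\leq(s+1)T\}$ by a $\dP$-negligible event. Lemma \ref{small} gives
$$\dP'\big(X_T\leq(s+1)T\big)=e^{-\lambda(a|q'|/2+o(1))}.$$
Applying Lemma \ref{tilt} to the intersection, we obtain \eqref{local}.
\end{proof}

\begin{lem}\label{lower}
For every $z\in\cD_p\times\cE_q$ and every $\eta>0$,
$$\liminf_{T\to\infty}\lambda^{-1}\log\dP\big(Q_T\in\cB(z,\eta)\big)\geq-J(z).$$
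\end{lem}

\begin{proof}
We may take $\eta$ as small as we wish. We keep the choice \eqref{choice} and set $z'=(0,\sigma,\zeta-h,\tau)$. By \eqref{QQ} and Lemma \ref{scales}, there is an open neighbourhood $\cO$ of $z'$ such that $\{Q'_T\in\cO\}\subset\{Q_T\in\cB(z,\eta)\}$ for large $T$. As the shifted family is admissible, Lemmas \ref{apriori}, \ref{good} and \ref{upper} apply to $Q'_T$ under $\dP'$. Since $p'=p+\alpha$ and $(\xi,\sigma)\in\cD_p$, the only point of $\cD_{p'}$ whose first component vanishes is $(0,\sigma)$.

Suppose first that $s=0$. There are three possibilities: $q'=+\infty$ and $\tau=1$; $q'=q\leq0$ and $\tau=0$; or $q'=q-\beta=a\tau>0$. In each of them, $z'$ is the unique zero of $J'$. The upper bound yields $\dP'(Q'_T\in\cO)\to1$, and Lemma \ref{tilt} concludes.

Suppose now that $s>0$, and let $\cA_T=\{|X_T/T-s|\leq1/\lambda\}$. By Lemma \ref{small},
\begin{equation}\label{window}
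\dP'(\cA_T)=e^{-\lambda(a|q'|/2+o(1))}.
\end{equation}
In view of Lemma \ref{tilt}, it suffices to prove that
\begin{equation}\label{cond}
\dP'(Q'_T\notin\cO\mid\cA_T)\to0.
\end{equation}
For $y\geq0$, consider the closed set
$$\Pi_y=\big\{\wt z=(\wt\xi,\wt\sigma,\wt\zeta,\wt\tau):\ |(a-s)\wt\tau+\wt\beta-q'|\leq y\big\}.$$
Let $\wt z\in\Pi_0$ with $J'(\wt z)<\infty$. As $q'\neq0$, we have $(\wt\zeta,\wt\tau)\neq(0,0)$. Hence $\wt\tau>0$ and $s'(\wt z)=s$. Substituting $\|\wt\zeta\|^2=\wt\beta^2+\|\wt\zeta-\wt\beta\bn\|^2$ and $\wt\beta=q'+(s-a)\wt\tau$ in \eqref{J}, we find
$$J'(\wt z)=\frac{a|q'|}2+\frac{\|\wt\xi\|^2}{8\wt\sigma}+\frac{\|\wt\zeta-\wt\beta\bn\|^2+\big(q'+(a+s)\wt\tau\big)^2}{8\wt\tau}.$$
By \eqref{qprime}, the last two terms vanish only if $\wt\xi=0$, $\wt\tau=\tau$ and $\wt\zeta=-2a\tau\bn$, that is, only if $\wt z=z'$. Since $J'$ has compact level sets and $\Pi_y\setminus\cO$ decreases to $\Pi_0\setminus\cO$ as $y\downarrow0$, there exists $y>0$ such that
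$$\inf_{\Pi_y\setminus\cO}J'>a|q'|/2.$$
By \eqref{terminal} for the shifted family and the exponential tightness of $\tau'_T$, the event $\cA_T\cap\{Q'_T\notin\Pi_y\}$ is $\dP'$-negligible. Lemma \ref{upper}, applied to $\Pi_y\setminus\cO$, thus gives
$$\limsup_{T\to\infty}\lambda^{-1}\log\dP'\big(\cA_T\cap\{Q'_T\notin\cO\}\big)<-a|q'|/2.$$
Together with \eqref{window}, this proves \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statements on $k$ are in Lemma \ref{scales}. By Lemmas \ref{good}, \ref{upper} and \ref{lower}, $(Q_T)$ satisfies an LDP with good rate function $J$. By the contraction principle \cite[Theorem 4.2.1]{DZ}, its projection $(\xi_T,\zeta_T)$ satisfies an LDP with good rate function $\inf_{\sigma,\tau}J(\xi,\sigma,\zeta,\tau)$.

For each $\xi$, at most one $\sigma$ satisfies $(\xi,\sigma)\in\cD_p$, and the first term of \eqref{J} becomes $F_p(\xi)$. In the same way, we get $H_q(\zeta)$ when $q$ is infinite. Let $q$ be finite. For $\zeta=0$, the infimum over $\tau$ is zero by Lemma \ref{good}. For $\zeta\neq0$, we have to minimize the convex function
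$$\tau\longmapsto\frac{\|\zeta\|^2}{8\tau}+\frac a2(a\tau+\beta-q)$$
over all $\tau>0$ such that $a\tau\geq q-\beta$. Its critical point $\|\zeta\|/(2a)$ meets this constraint if and only if $\|\zeta\|\geq2(q-\beta)$. Otherwise, the minimum is reached at $(q-\beta)/a$. The two resulting values are those of \eqref{Hq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
If $b<0$, then $L\sim|b|T$ and $q=+\infty$. If $b=0$, then $L=\log T$ and $q=0$. In both cases \eqref{hyp} holds, and $p$ equals $+\infty$, $0$ or $-\infty$ according as $a>2$, $a=2$ or $a<2$. We have $k^2=(a-2)/a$ in the first line of the table, and $k=0$ in the others.

The ratio $\sqrt{v/\lambda}/\psi_T$ equals $\sqrt{a/|b|}$ if $b<0$, and $1$ if $b=0$. The ratio $\sqrt{u/\lambda}/\varphi_T$ tends to $\sqrt{|b|/(a-2)}$, $|b|$, $1/\sqrt{a-2}$ and $1$ in lines 1, 2, 4 and 5 respectively. These lines follow from Theorem \ref{main} by rescaling, since $F_0$ is positively homogeneous of degree one. If $a<2$, the event $\{\wh\mu_T\neq\mu\}\subset\{\sigma_T>0\}$ is negligible by Lemma \ref{apriori}(i). Lines 3 and 6 therefore follow for any choice of $\varphi_T$.
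\end{proof}

\section{Moderate deviations for the explosive Heston process}
The process $(bZ_{t/b})$ is a Heston process with parameter $(a,1,c,d/b)$ and initial variance $bx_0$. Its estimator of the second pair at time $bT$ is $\wh\nu_T/b$. To prove Theorem \ref{explo}, we may therefore take $b=1$, the horizon $S=b_TT\to\infty$, and the bounded initial variance $x=b_Tx_0>0$. By \eqref{normal}, we then have
\begin{equation}\label{Theta}
\Theta_T=\frac{e^{-S/2}\,(V_S-S\,U_S/A_S)}{e^{-S}\,(C_S-S^2/A_S)}.
\end{equation}
All constants in this section are independent of $T$. Set
$$G=e^{-S/2}X_{S/2},\qquad N=(1-e^{-S/2})^{-1/2}\int_{S/2}^Se^{(t-S)/2}\,\dd\bB_t.$$
The vector $N$ has law $\mathcal N(0,R)$ and is independent of $G$.

\begin{lem}\label{coupling}
There exists $\varepsilon>0$ such that $\dP\big(\|\Theta_T-N/\sqrt G\|>1\big)=O(e^{-\varepsilon S})$.
\end{lem}

\begin{proof}
We have $\dE X_t\leq Ke^t$ and $\dd(e^{-t}X_t)=a_Te^{-t}\,\dd t+2e^{-t}\sqrt{X_t}\,\dd B_t$. It\^o's isometry gives $\dE|e^{-t}X_t-G|=O(e^{-S/4})$, uniformly in $t\geq S/2$. Now
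\begin{align*}
e^{-S}C_S-(1-e^{-S/2})G&=e^{-S}C_{S/2}+\int_{S/2}^Se^{t-S}(e^{-t}X_t-G)\,\dd t,\\
e^{-S/2}V_S-\sqrt{(1-e^{-S/2})G}\;N&=e^{-S/2}V_{S/2}+\int_{S/2}^Se^{(t-S)/2}\big(\sqrt{e^{-t}X_t}-\sqrt G\big)\,\dd\bB_t.
\end{align*}
Since $(\sqrt y-\sqrt{y'})^2\leq|y-y'|$, it follows that
$$\dE|e^{-S}C_S-G|+\dE\|e^{-S/2}V_S-\sqrt G\,N\|^2=O(e^{-S/4}).$$
By Markov's inequality, outside an event of probability $O(e^{-S/20})$,
$$|e^{-S}C_S-G|\leq e^{-S/5}\qquad\text{and}\qquad\|e^{-S/2}V_S-\sqrt G\,N\|\leq e^{-S/10}.$$
Outside another event of exponentially small probability,
$$\max\big(1/G,\ \|N\|,\ 1/A_S\big)\leq e^{S/100}\qquad\text{and}\qquad\|U_S/A_S\|\leq1+2S/A_S.$$
For $G$, this follows from Lemma \ref{law}, because $G=(1-e^{-S/2})\chi_{S/2}$. For $A_S$, it follows from $1/A_S\leq1/A_1\leq C_1$ and Markov's inequality. For $U_S$, it is \eqref{expo} with $y=1$ and $w=S$. Inserting these bounds in \eqref{Theta}, we get
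$$\Theta_T=\frac{\sqrt G\,N+O(e^{-S/10})}{G+O(e^{-S/5})}=\frac N{\sqrt G}+O(e^{-S/20}),$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explo}]
Write $r=r_T$, and let $f_G$ be the density of $G$. The density of $N/(r\sqrt G)$, multiplied by $e^{x/2}r^{a_T}$, is
\begin{equation}\label{dens}
\zeta\longmapsto\frac1{2\pi\sqrt{1-\rho^2}}\int_0^\infty y\,e^{-y\|\zeta\|^2/2}\;e^{x/2}r^{a_T-2}f_G(y/r^2)\,\dd y.
\end{equation}
The noncentrality parameter of $\chi_{S/2}$ is $x/(1-e^{-S/2})=x+o(1)$. By Lemma \ref{law}, the function $e^{x/2}r^{a_T-2}f_G(y/r^2)$ is at most $Ky^{a_T/2-1}$, and it converges to $y^{a/2-1}/(2^{a/2}\Gamma(a/2))$. Hence \eqref{dens} converges, for $\zeta\neq0$, to
$$\frac{a\,\|\zeta\|^{-a-2}}{2\pi\sqrt{1-\rho^2}}.$$
It is also bounded by a constant times $\|\zeta\|^{-a_T-2}$, so the convergence holds in $L^1$ outside any neighbourhood of the origin. Thus \eqref{tail} holds with $N/\sqrt G$ in place of $\Theta_T$, for all Borel sets at positive distance from the origin.

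For small $\eta>0$, we apply this to the $\eta$-neighbourhood of $\Gamma$ and to the set of points at distance more than $\eta$ from the complement of $\Gamma$. As $1/r\to0$ and $r^{a_T}e^{-\varepsilon S}\to0$, Lemma \ref{coupling} shows that the two limits bound the upper and lower limits of the left-hand side of \eqref{tail}. We conclude by letting $\eta\to0$, the boundary of $\Gamma$ being Lebesgue-null. For $\Gamma=\{\|\zeta\|>1\}$, the right-hand side of \eqref{tail} is $a\int_1^\infty t^{-a-1}\,\dd t=1$.
\end{proof}

\section*{Appendix A: Changes of parameters}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}
Let $\dP$ and $\dP'$ be the laws of $(Z_t)_{t\leq T}$ for the parameters $(\mu,\nu)$ and $(\mu+\bar\mu,\nu+\bar\nu)$. Let $\cA$ be an event, and assume either that $\cA\subset\{T<T_0\}$ or that $\bar\mu=0$. Then $\dP'(\cA)=\dE[\Lambda_T\mathbf 1_\cA]$, where
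\begin{equation}\label{Girsanov}
\log\Lambda_t=\frac12\langle\bar\mu,U_t\rangle+\frac12\langle\bar\nu,V_t\rangle-\frac18\Big(\|\bar\mu\|^2A_t+2t\langle\bar\mu,\bar\nu\rangle+\|\bar\nu\|^2C_t\Big)
\end{equation}
and the terms involving $\bar\mu$ are omitted if $\bar\mu=0$.

Indeed, let $\kappa_j$ be the exit time of $X$ from $]1/j,j[$, or from $[0,j[$ if $\bar\mu=0$. Up to that time, $\Lambda$ is the stochastic exponential of $\frac12\int\langle\bar\mu X^{-1/2}+\bar\nu X^{1/2},\dd\bB\rangle$, whose integrand is bounded. Girsanov's theorem and pathwise uniqueness for \eqref{hm}, see \cite[Chapters VIII and IX]{RY}, give the formula for $\cA\cap\{\kappa_j>T\}$. We let $j\to\infty$ by monotone convergence.

To obtain \eqref{Phi}, we take $\bar\mu=\sqrt{\lambda/u}\,g$ and $\bar\nu=\sqrt{\lambda/v}\,h$ in \eqref{Girsanov}, and we use \eqref{normal} in the form
$$\frac{2U_T}{\sqrt{\lambda u}}=\frac{\xi_T}{\sigma_T}+k_T\zeta_T\quad\text{on }\{T<T_0\},\qquad\frac{2V_T}{\sqrt{\lambda v}}=\frac{\zeta_T}{\tau_T}+k_T\xi_T.$$

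\section*{Appendix B: Proof of the estimates for the terminal value}
\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lem}{0}
Let $m_t=\int_0^te^{bs}\,\dd s$ and $\chi_t=X_t/m_t$. For all $a>0$ and $b\in\dR$, the variable $\chi_t$ has the noncentral chi-square law with $a$ degrees of freedom and noncentrality parameter $\omega=x_0e^{bt}/m_t$, see \cite{CIR} and \cite[Chapter XI]{RY}. Its density on $]0,\infty[$ is
\begin{equation}\label{chi}
f(y)=\frac{e^{-\omega/2}\,y^{a/2-1}}{2^{a/2}\,\Gamma(a/2)}\;e^{-y/2}\sum_{j\geq0}\frac{\omega^j\,\Gamma(a/2)}{\Gamma(a/2+j)}\,\frac{(y/4)^j}{j!}.
\end{equation}

\begin{lem}\label{law}
Uniformly for $(a,\omega)$ in a compact subset of $]0,\infty[\,\times[0,\infty[$, we have
$$f(y)\leq Ky^{a/2-1}e^{-y/4}\quad\text{for all }y>0,\qquad f(y)\sim\frac{e^{-\omega/2}\,y^{a/2-1}}{2^{a/2}\,\Gamma(a/2)}\quad\text{as }y\to0.$$
\end{lem}

\begin{proof}
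The coefficients $\omega^j\Gamma(a/2)/\Gamma(a/2+j)$ are bounded uniformly in $j$, $a$ and $\omega$. The series in \eqref{chi} thus lies between $1$ and $1+K(e^{y/4}-1)$.
\end{proof}

For an admissible family, the noncentrality parameter of $\chi_T$ is $x_0e^{-L}$, which tends to zero. Lemma \ref{law} then gives
\begin{equation}\label{chitight}
\dP(\chi_T\leq y)\leq Ky^{a_T/2},\qquad\chi_T/\lambda=\Oex,\qquad(\log\chi_T)/\lambda=\Oex.
\end{equation}

\begin{lem}\label{small}
Consider an admissible family with $-\infty<q<0$, and let $s>0$. Then both $\dP(X_T\leq sT)$ and $\dP(|X_T/T-s|\leq1/\lambda)$ are of the form $e^{-\lambda(a|q|/2+o(1))}$.
\end{lem}

\begin{proof}
We have $T/m_T=\lambda|q_T|/(e^{\lambda|q_T|}-1)=e^{-\lambda(|q|+o(1))}$. By Lemma \ref{law}, the two probabilities are of exact order $(T/m_T)^{a_T/2}$ and $\lambda^{-1}(T/m_T)^{a_T/2}$ respectively.
\end{proof}

\section*{Appendix C: Proof of the exponential estimates of Lemma \ref{apriori}}
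\setcounter{section}{3}
\setcounter{equation}{0}
\setcounter{lem}{0}

\noindent\emph{Step 1: the martingale terms.}
For a unit vector $\mathbf e$ and $y>0$, the process $\exp(y\langle\mathbf e,U_t\rangle-y^2A_t/2)$ is a positive local martingale on $[0,T_0[$. By the maximal inequality, it exceeds $e^w$ with probability at most $e^{-w}$. Applying this to an orthonormal basis and to its opposite, we obtain for all $y,w>0$ and all parameters
\begin{equation}\label{expo}
\dP\big(\exists\,t<T_0:\ \|U_t\|>yA_t+2w/y\big)\leq4e^{-w}.
\end{equation}
The same bound holds for $(V_t,C_t)$ on $[0,\infty[$. Set
$$\xi^0_T=2\sqrt{\frac u\lambda}\,\frac{U_T}{A_T},\qquad\zeta^0_T=2\sqrt{\frac v\lambda}\,\frac{V_T}{C_T},\qquad\zeta^*_T=2\sqrt{\frac v\lambda}\,\frac{\sup_{t\leq T}\|V_t\|}{C_T},$$
and let $\alpha^0_T$ and $\beta^0_T$ be the first coordinates of $\xi^0_T$ and $\zeta^0_T$. Then $|\alpha_T^0|\leq\|\xi_T^0\|$ and $|\beta_T^0|\leq\|\zeta_T^0\|\leq\zeta_T^*$.

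Given $K,\eta>0$, we take $w=K\lambda$, with $2y=\eta\sqrt{\lambda/u}$ for $U$ and $2y=\eta\sqrt{\lambda/v}$ for $V$. With probability at least $1-8e^{-K\lambda}$, we get
\begin{equation}\label{self}
\|\xi^0_T\|\leq\eta+8K\sigma_T/\eta,\qquad\zeta^*_T\leq\eta+8K\tau_T/\eta.
\end{equation}
The choice $\eta=8K/\varepsilon$ shows that, for each fixed $\varepsilon>0$,
\begin{equation}\label{absorb}
\|\xi^0_T\|\leq\varepsilon\sigma_T+\Oex,\qquad\zeta^*_T\leq\varepsilon\tau_T+\Oex.
\end{equation}

\medskip\noindent\emph{Step 2: the variable $\sigma_T$.}
Since $\log m_T-b_TT=L$ and $\lambda=o(L)$, it follows from \eqref{chitight} that
$$\log(X_T/x_0)-b_TT=L+\log(\chi_T/x_0)=L\,(1+\oex).$$
On $\{\sigma_T>0\}$, identity \eqref{Ito} therefore becomes
\begin{equation}\label{sig}
\sigma_T\,(1+\oex)=\begin{cases}p_T+\alpha^0_T&\text{if }p<+\infty,\\ 1+\alpha^0_T/\sqrt{p_T}&\text{if }p=+\infty.\end{cases}
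\end{equation}
Outside a negligible event, the factor $1+\oex$ is at least $1/2$. By \eqref{absorb} with $\varepsilon=1/4$, we then have, on $\{\sigma_T>0\}$ and for large $T$,
$$\sigma_T/4\leq p_T+\Oex\ \text{ if }p<+\infty,\qquad\sigma_T/4\leq1+\Oex\ \text{ if }p=+\infty.$$
Hence $\sigma_T=\Oex$, and $\xi^0_T=\Oex$ by \eqref{absorb}. If $p=-\infty$, the first inequality shows that $\{\sigma_T>0\}$ is negligible. For the other values of $p$, \eqref{sig} now gives (i), with $\alpha^0_T$ in place of $\alpha_T$.

\medskip\noindent\emph{Step 3: the variable $\tau_T$.}
We start from
\begin{equation}\label{SDE}
X_t=x_0+a_Tt+b_TC_t+2\langle\bn,V_t\rangle.
\end{equation}
Suppose that $q=+\infty$. Then $m_T\leq1/|b_T|$, so that $X_T/T\leq\chi_T/(\lambda q_T)=\oex$. Dividing \eqref{SDE} at time $T$ by $|b_T|C_T$ gives
$$\tau_T\,(1+\oex)=1-\beta^0_T/\sqrt{a_Tq_T}.$$
As in Step 2, we deduce that $\tau_T$ and $\zeta^0_T$ are $\Oex$, and then that $\tau_T=1+\oex$.

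Suppose that $q<+\infty$. There is a time $t\in[T/2,T]$ at which $X_t\leq2C_T/T$. Multiplying \eqref{SDE} at that time by $T/(\lambda C_T)$, we find
$$a_T\tau_T/2\leq2/\lambda+\max(q_T,0)+\zeta^*_T.$$
By \eqref{absorb} with $\varepsilon=a/4$, both $\tau_T$ and $\zeta^0_T$ are $\Oex$. The same multiplication at time $T$ yields
\begin{equation}\label{tau}
\tau_T\,X_T/T=(a_T+x_0/T)\,\tau_T+\beta^0_T-q_T.
\end{equation}
For finite $q$, this is \eqref{terminal} with $\beta^0_T$ in place of $\beta_T$.

Let $q=-\infty$ and $\eta>0$. The event $\{|\beta^0_T|>|q_T|\}$ is negligible. Outside it, for large $T$, \eqref{tau} shows that $\tau_T\geq\eta$ implies $X_T\leq3|q_T|T/\eta$, that is,
$$\chi_T\leq\frac{3\lambda q_T^2}{\eta\,(e^{\lambda|q_T|}-1)}=e^{-\lambda|q_T|(1+o(1))}.$$
This event is negligible by \eqref{chitight}. Hence $\tau_T=\oex$.

\medskip\noindent\emph{Step 4: return to the MLE.}
Equations \eqref{normal} read
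$$\xi_T+k_T\sigma_T\zeta_T=\xi^0_T,\qquad k_T\tau_T\xi_T+\zeta_T=\zeta^0_T.$$
If $k>0$, then $p=q=+\infty$ by Lemma \ref{scales}, so that $\sigma_T$ and $\tau_T$ are $1+\oex$. Whether or not $k$ vanishes, the determinant $1-k_T^2\sigma_T\tau_T$ of this system is thus $1-k^2+\oex$, with $k<1$. It follows that $Q_T=\Oex$.

If $k>0$, then (i) and (ii) are already proved, and they imply (iii). If $k=0$, then $\xi_T-\xi^0_T$ and $\zeta_T-\zeta^0_T$ are $\oex$, which completes the proof of (i) and (ii). In this case, \eqref{self} with $\eta=y/3$ gives, for every $K>0$,
$$\limsup_{T\to\infty}\lambda^{-1}\log\dP\Big(\|\xi_T\|\geq y,\ \sigma_T\leq\frac{y^2}{72K}\Big)\leq-K,$$
and the same bound for $(\zeta_T,\tau_T)$. This proves (iii). \qed

\end{document}
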